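# Online Event Detection on Random Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a stream $S=(s_1,\dots,s_N)$ and a threshold $T$, an *event* is the $T$th occurrence of a key. The online event-detection problem (OEDP) of Bender et al. asks that every event, and nothing else, be reported before the next item arrives. With $M$ words of RAM and blocks of $B$ words, their online algorithms need $T>N/M$, or $T>2(N/M)^{1/(\theta-1)}$ when the counts follow a power law with exponent $\theta$.

We ask what the problem costs when the items are drawn independently from an unknown distribution. We assume that $B$, $M/B$ and $N/M$ exceed a large enough power of $\log N$. Let $m$ be the size of RAM in bits, and let $a_t$ be the Poisson estimate of the number of keys that are one occurrence short of $T$ at time $t$. Suppose that $T$ also exceeds a fixed power of $\log N$, and that the $m\operatorname{polylog}N$ likeliest keys have total probability $o(1)$. We show that the optimal expected cost per item is then

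$$\frac1N\sum_{t<N}2^{-m/a_t}\ \pm\ o(1)\quad\text{I/Os}.$$

Our algorithm does not know the distribution and is correct on every stream. The lower bound allows arbitrary encodings, and it holds for algorithms that know the distribution up to the names of the keys.

For $T\le(N/m)^{2/3}$, the hardest distribution costs $\Theta(\min\{1,N/(mT^2)\})$ I/Os per item, up to an additive $O(\frac1B\log\frac NM)$. Once $T$ is a polylogarithmic factor above $(N/m)^{2/3}$, only the additive term remains. For power laws with $\theta>2$, the problem turns from hard to easy near $T=(N/m)^{1/\theta}$.

## 1 Introduction

A security monitor often has to act as soon as some key, such as a network address, has been seen a set number of times. Bender, Berry, Farach-Colton, Johnson, Kroeger, Pandey, Phillips and Singh [2] formalized this task as the **online event-detection problem** (OEDP). The input is a stream $S=(s_1,\dots,s_N)$ and a reporting threshold $T$. Whenever $s_t$ is the $T$th occurrence of its key, the algorithm must report it before seeing $s_{t+1}$. It may report nothing else.

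The counts do not fit in RAM, so the problem is posed in external memory. A hash table solves it with $O(1)$ I/Os per item, which is too slow for a fast stream. Bender et al. achieve

$$O\!\left(\Big(\frac1B+\frac1{T-N/M}\Big)\log\frac NM\right)$$

I/Os per item when $T>N/M$. For power-law counts with exponent $\theta$, they handle thresholds above $2(N/M)^{1/(\theta-1)}$. For smaller thresholds they let reports be late. Subsequent work [12, 14] implements these structures and studies further kinds of delay.

These guarantees allow an adversary to order the stream. In this paper, we ask how much of the difficulty is due to the adversary: *what does immediate reporting cost on a random stream?* We know of no earlier analysis of this question.

**Random streams.** We measure the expected I/O cost when the items are independent samples from a distribution $p$. Our algorithm is told nothing about $p$. We compare it with algorithms that know all the probabilities but not which key has which, as in instance-optimal learning [15].

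**No errors.** A monitor must keep working when the traffic stops looking random. We therefore require correctness on every stream, and use the distribution only to measure cost.

### Event Detection With a Filter

Call a key **critical** if its count is exactly $T-1$. An arriving item is an event precisely when its key is critical. This suggests filling RAM with a filter [5] for the critical keys and going to disk only when the filter accepts. The best $m$-bit filter for $a$ keys has false-positive rate about $2^{-m/a}$ [6].

The obstacle is that the rejected items also change the critical set. A key with count $T-2$ is rejected and becomes critical unnoticed. A rarely seen key can reach the threshold in a single burst. We show that on a random stream both cases can be handled almost entirely by sequential scans, without giving up correctness on other streams. We then show that no other use of RAM is significantly better, apart from caching the likeliest keys.

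Several of our ingredients are known. Filters are routinely placed in front of on-disk tables, and ours is a variant of the linear-algebraic filters of Dietzfelbinger and Pagh [8] and Porat [13]. We merge histograms as in the logarithmic method [3] and the cascades of [2]. Dividing the distance to a threshold into local quotas comes from distributed monitoring [7], where Wu, Gan and Zhang [18] set the quotas of a single counter by learning its arrival distribution.

Our lower bound combines the counting argument for filters [6] with a union bound over the states of RAM, as used for hashing by Wei, Yi and Zhang [17]. Bercea, Houen and Pagh [4] study static filters under a query distribution. The lower bounds for buffered dictionaries [10, 16] concern explicit queries, whereas here the algorithm decides which items to look up.

### Results

Let $w=\Theta(\log N)$ be the word size and $m=Mw$ the size of RAM in bits. All our results assume that $N$ is large, that there are at least $2N$ possible keys, and that

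$$B,\quad M/B,\quad N/M\ \ \ge\ w^{40}.\tag{1}$$

We have not optimized the powers of $w$. The **optimal cost** of $p$ is the least expected number of I/Os per item that an always-correct algorithm can achieve when the keys of $p$ are renamed by a hidden, uniformly random permutation. Let

$$a_t=\sum_x e^{-tp_x}\frac{(tp_x)^{T-1}}{(T-1)!}$$

be the Poisson estimate of the number of critical keys after $t$ items.

Our main result determines the optimal cost, including its leading constant.

**Result 1.** *Suppose that $T\ge w^{14}$ and that the $mw^{10}$ likeliest keys of $p$ have total probability $o(1)$. Then the optimal cost of $p$ is $\frac1N\sum_{t<N}2^{-m/a_t}\pm o(1)$. A single algorithm attains it for all such $p$.*

Theorems 1 and 2 give versions for arbitrary distributions, with finer error terms. Theorem 3 shows that permitting a mistake with probability $\delta$ saves at most a $\delta$ fraction of the cost in Result 1, up to the $o(1)$ term. On these streams, then, forbidding false negatives is essentially free.

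Next, we use the finer error terms to find the cost of the hardest distribution.

**Result 2.** *For $2\le T\le(N/m)^{2/3}$, the largest optimal cost of any distribution is $\Theta(\min\{1,N/(mT^2)\})$, up to an additive $O(\frac1B\log\frac NM)$. For $T\ge w^3(N/m)^{2/3}$, every distribution costs $O(\frac1B\log\frac NM)$.*

Thus $o(1)$ I/Os per item are possible for all distributions exactly when $T=\omega(\sqrt{N/m})$. This is roughly the square root of the threshold needed in [2].

Finally, we turn to the power laws studied in [2], normalized as in Section 6.

**Result 3.** *Let $p$ be the power law with constant exponent $\theta>2$, assume $N/m\ge w^{15\theta}$, and write $T=y\,(N/m)^{1/\theta}\ge2$. The optimal cost is at least $1-o(1)$ if $y\to0$, and is $O(\frac1B\log\frac NM)$ if $y\ge w^2$. If $y$ tends to a constant $y_0>0$, the optimal cost tends to*

$$\int_0^1 2^{-y_0^{\theta}/((\theta-2)\xi^{\theta-1})}\,d\xi .$$

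So independent arrivals lower the exponent from $1/(\theta-1)$ to $1/\theta$, and no further. The bounds of [2] hold for every arrival order, and ours do not replace them on adversarial streams.

## 2 Preliminaries

This section fixes the model and collects the tools we use.

**The model.** We work in the external-memory model [1]. Reading or writing a block costs one I/O, and computation in RAM is free. Keys come from a universe $\mathcal U$ with $2N\le|\mathcal U|\le2^w$. Logarithms are binary, and $\eta=w^{-5}$ throughout.

Let $c_t(x)$ be the count of $x$ among the first $t$ items. For $0\le t<N$, **step $t$** is everything the algorithm does from the arrival of $s_{t+1}$ until the next arrival.

**Busy steps.** Step $t$ is **busy** if $a_t\ge m/w^4$. This depends only on $p$, not on the stream. Define

$$Z=\#\{t: t\text{ is busy}\},\qquad F=\sum_{t\text{ busy}}2^{-m/a_t}.$$

For a step that is not busy, $2^{-m/a_t}<2^{-w^4}$. We write $p(X)$ for the probability of a set $X$ of keys, and $\mu(j)$ for the total probability outside the $\lfloor j\rfloor$ likeliest keys.

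Let $\psi_j(z)=e^{-z}z^j/j!$, so that $a_t=\sum_x\psi_{T-1}(tp_x)$. For $j\ge1$, the function $\psi_j$ is unimodal on $[0,\infty)$ and has integral 1. Its maximum $\psi_j(j)$ is $\Theta(1/\sqrt j)$ and at most $1/\sqrt{2\pi j}$. By the mean value theorem, uniformly for $y\ge0$ and $|\varepsilon|\le\frac12$,

$$2^{-(1+\varepsilon)y}=2^{-y}\pm O(|\varepsilon|).\tag{2}$$

**Tail bounds.** We use three standard facts.

- **(P1)** Let $X$ be a sum of independent indicators with mean $\lambda$. Then $|X-\lambda|=O(\sqrt{w\lambda}+w)$ except with probability $2^{-8w}$. Also $\Pr[X\ge\tau]\le2^{-\tau}$ whenever $\tau\ge6\lambda$ [11].
- **(P2)** For $t\ge1$, an event determined by the counts $c_t(\cdot)$ has probability at most $e\sqrt t$ times its probability under independent Poisson counts with means $tp_x$. Indeed, the true counts are the Poisson counts conditioned on summing to $t$, which has probability at least $1/(e\sqrt t)$.
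- **(P3)** Let $v$ be a probability distribution on $\mathcal U$ with all $v_x\le1/K$. Let $X$ be a uniformly random subset of $\mathcal U$ of a given size. Then $\Pr[v(X)<|X|/|\mathcal U|-\eta]\le e^{-2\eta^2K}$. This is Hoeffding's inequality for negatively associated variables [9].

**A filter of optimal size.** We need a filter that is optimal even when the number of bits per key is fractional.

**Lemma 1.** *From one scan of a sorted list of $A\le mw^8$ keys, one can build a randomized filter that accepts every listed key and accepts any other fixed key with probability at most*

$$2^{-(1-\eta)m/(A+w^{15})}+\eta .$$

*The filter and its construction use $(1-\eta)m+o(\eta m)$ bits of RAM.*

*Proof.* Set

$$q=w^{15},\qquad \varepsilon=\max\{2^{-(1-\eta)m/(A+q)},\,2^{-w}\},\qquad r=\Big\lceil \frac qw\log\frac1\varepsilon\Big\rceil+1 .$$

Regard keys as elements of the field $\mathbb F$ of order $2^w$, and let $J$ consist of its first $\lceil\varepsilon2^w\rceil$ elements. Choose independent random polynomials $h_0,\dots,h_r$ of degree at most $q$. For $z\in\mathbb F^r$, let $f_z=h_0+\sum_iz_ih_i$. The $f_z$ are uniformly random polynomials, and they are pairwise independent.

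Cut the list into consecutive groups of $q$ keys, the last possibly smaller. For each group, store its smallest key and the first $z$ for which $f_z$ maps the whole group into $J$. The expected number of such $z$ is at least $2^{rw}\varepsilon^q\ge2^w$. By Chebyshev's inequality, there is none with probability at most $2^{-w}$. In that case we flag the group.

To test $x$, find the last group whose smallest key is at most $x$, and reject if there is none. Accept if the group is flagged or if $f_z(x)\in J$. Listed keys are always accepted. If $x$ is not listed, the values $h_i(x)$ are independent of the values on the group, and hence of $z$. So $x$ is accepted with probability at most $\varepsilon+2^{1-w}$, which gives the stated bound.

The groups occupy

$$\lceil A/q\rceil\big(q\log(1/\varepsilon)+O(w)\big)\le(1-\eta)m+O(m/w^6)$$

bits. Since $r\le q+1$, the polynomials and the workspace take $O(q^2+B)$ words, which is $o(\eta m)$ bits by (1). ∎

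The search for $z$ is exhaustive. It takes quasi-polynomial computation but no I/Os.

## 3 The Watch-List Algorithm

In this section, we describe our algorithm and bound its cost. Assume $T\ge w^{14}$. Set

$$k=\lfloor m/w^7\rfloor,\qquad d=13w^2,$$

and let $\ell$ be the largest power of two that is at most $\eta k$. By (1), $\ell\ge B$ and $\log(N/\ell)=O(\log\frac NM)$. All sorting is done by merge sort in $O(k)$ words of RAM, at $O(\frac1B\log\frac NM)$ I/Os per record.

### 3.1 Phases, quotas and watch lists

**Layout.** Every item is appended to a log on disk. The first $100\ell$ items are counted in RAM, and the rest of the stream is cut into **phases**. A phase that starts after $n$ items has length equal to the largest power of two that is at most $n/100$. The last phase may be cut short.

For each $i\ge0$ such that $\ell_i=2^i\ell$ is at most this length, we divide the phase into **level-$i$ intervals** of $\ell_i$ items. Level-0 intervals are called **batches**. The histogram of the current batch is kept in RAM. When an interval ends, we write its histogram to disk, sorted by key. Above level 0, we obtain it by merging the histograms of the two halves.

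At the start of a phase, we sort the log to get the exact counts $c_n$. These define three kinds of keys.

- The **hot set** $H$ consists of $k$ keys of largest count. Their exact counts stay in RAM throughout the phase, and their events are reported from there.
- The **candidates** are the keys $x\notin H$ with $T/2\le c_n(x)<T$. There are at most $2n/T$ of them.
- A key is **exempt at level $i$** if $c_n(x)\ge\max\{T,n/\ell_i\}$. There are at most $\ell_i$ such keys. We keep them in a sorted list, in RAM for level 0 and on disk for the other levels.

**Quotas.** A key that is not exempt at level $i$ is allowed at most

$$\tau_i=12\,(T\ell_i/n+w)$$

occurrences in each level-$i$ interval. We check the level-0 quota on every arrival, before doing anything else with the item. We check the other quotas as soon as their intervals end.

If a quota is exceeded, we raise an **alarm**. We then build a B-tree of exact counts from the log and use it for every item not yet processed. This costs $O(N\log N)$ I/Os in total.

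**The watch list.** If a phase has no candidates, nothing more is needed. Otherwise every hot key has count at least $T/2$, so

$$n/k\ge T/2.\tag{3}$$

Let $\rho$ be the largest power of two that is at most $n/T$. By (3), $\rho\ge\ell$. The intervals of length $\rho$ are called **rounds**.

At the start of each round, we update the candidates' counts by merging in the histogram of the preceding round of the phase. The **watch list** $W$ of the round consists of the candidates whose counts then lie in $[T-d,T-1]$.

A **table** for $W$ stores its keys and counts in $\lceil16|W|/B\rceil$ buckets of one block each, using a $2w$-wise independent hash function. A bucket's expected load is at most $B/8$. By the factorial moment of order $2w$, the load reaches $B/2$ with probability at most $\big(\frac{B/8}{B/2-2w}\big)^{2w}\le2^{-2w}$. We rehash if this happens in any bucket. A table is thus built with $O(1)$ sorts in expectation, and a lookup costs exactly one I/O.

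**Online event detection.** An item $x\notin H$ is processed in one of three ways, depending on the size of the watch list.

- **Small round** ($|W|\le M/4$). Keep the counts of $W$ in RAM, and report from there.
- **Medium round** ($M/4<|W|\le mw^8$). At the start of each batch, update the counts of $W$, build a table for $W$, and build a fresh filter (Lemma 1) for the critical keys in $W$. Look up $x$ if the filter accepts it or if it has already occurred in this batch. If $x\in W$, add its count in the table to its count in the batch, and report it if the sum is $T$.
- **Large round** ($|W|>mw^8$). Build one table for $W$, and look up every $x\notin H$. If $x\in W$, increment its count, write the block back, and report $x$ if the new count is $T$.

Apart from the filter, or the watch list of a small round, the algorithm uses $O(k)$ words. This is $o(\eta m)$ bits, so everything fits in RAM.

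**Correctness.** The quotas confine all events to keys whose exact counts are within reach.

**Lemma 2.** *The algorithm solves the OEDP on every stream, for every outcome of its random choices.*

*Proof.* A key is reported only when its exact count has just become $T$. So there are no false positives or duplicates. The B-tree misses nothing, so it remains to show that no event is missed before an alarm.

Let $c_n(x)<T$, so that $x$ is exempt at no level. Consider the part of the current level-$j$ interval up to and including the current item. It consists of a prefix of the current batch and at most one completed interval of each level $i<j$. All of these have passed their checks. Hence the number of occurrences of $x$ in this part is at most

$$\tau_0+\sum_{i<j}\tau_i\ \le\ 12T\ell_j/n+12w^2 .$$

For a phase, this is at most $0.12T+12w^2<T/2$. So a key with $c_n(x)<T/2$ has no event in the phase. For a round, it is at most $12+12w^2\le d$. So a candidate outside $W$ has no event in the round. Every event therefore belongs to $H\cup W$.

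Keys in $H$ are counted on every arrival, and so are keys in $W$ during small and large rounds. Suppose that $x\in W$ has its event in a medium round. Either $x$ occurred earlier in the batch, or it was critical when the batch began and the filter accepts it. In both cases it is looked up and reported. ∎

### 3.2 Analysis

**Typical streams.** Let $V_u$ be the set of keys with $c_u(x)\in[T-d,T-1]$. The watch list of a round that starts after $u$ items is a subset of $V_u$.

**Lemma 3.** *With probability at least $1-N^{-3}$, the following hold for all $1\le u\le N$ and all integers $t\in[u,u+u/T]$.*

1. *If $\max\{c_u(x),up_x\}\ge T/4$, then $|c_u(x)-up_x|\le\eta\,up_x$.*
2. *If $|V_u|>M/4$, then $|V_u|=O(w^2a_t)$ and $p(V_u)=O(\eta\,\mu(k))$.*
3. *If $t$ is busy, then at most $(1+3\eta)a_t$ keys are critical at time $u$.*

*Proof.* By (P1) and a union bound, we may assume that $|c_u(x)-up_x|=O(\sqrt{wup_x}+w)$ for all $u$ and $x$. Since $T\ge w^{14}$, this gives part 1. It also shows that $V_u$ lies in the nonrandom set

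$$G_u=\{x:|up_x-T|\le w\sqrt T\}.$$

Let $b_u=\sum_{x\in G_u}\psi_{T-1}(up_x)$. For $x\in G_u$ we have $0\le tp_x-up_x\le2$. Between these two points, the logarithmic derivative of $\psi_{T-1}$ is $(T-1)/z-1=\pm O(w^{-6})$. Hence

$$b_u\le(1+\eta)a_t.\tag{4}$$

Moreover, for $z=up_x$ and $1\le j\le d$,

$$\psi_{T-j}(z)\le(T/z)^{j-1}\psi_{T-1}(z)\le2\psi_{T-1}(z).$$

Under Poisson counts, the number of critical keys in $G_u$ is a sum of independent indicators with mean $b_u$. The number $|V_u\cap G_u|$ is such a sum with mean at most $2db_u$. By (P1) and (P2), we may assume for all $u$ that the first is at most $b_u+O(\sqrt{wb_u}+w)$ and the second is $O(w^2b_u+w)$. The total failure probability is below $N^{-3}$.

Part 3 follows from (4), because $a_t\ge m/w^4\ge w^{70}$ when $t$ is busy.

For part 2, suppose $|V_u|>M/4$. Then $|V_u|=O(w^2b_u)$, and (4) gives the first claim. Since $b_u=O(|G_u|/\sqrt T)$, we also have $|V_u|=O(\eta|G_u|)$. Now $|G_u|>M/4\ge2k$, so at least half of $G_u$ lies outside the $k$ likeliest keys. The probabilities of the keys in $G_u$ are within a factor of 2 of one another. Thus $p(V_u)=O(\eta\,\mu(k))$. ∎

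Call the first $n$ items **typical** if the conclusions of Lemma 3 hold for all $u\le n$. This depends only on those items.

**Lemma 4.** *An alarm is raised with probability $O(N^{-3})$. Moreover, if a phase starts after a typical prefix and has candidates, then*

$$p_x\le2/k\ \text{ for all }x\notin H,\qquad p(\mathcal U\setminus H)\le(1+3\eta)\,\mu(k).$$

*Proof.* Condition on a typical prefix of length $n$ at which a phase starts. If $x$ is not exempt at level $i$, Lemma 3(1) gives $np_x\le2\max\{T,n/\ell_i\}$. Its expected count in a level-$i$ interval is therefore at most $\tau_i/6$. By (P1), it exceeds the quota with probability at most $2^{-12w}$. A union bound over keys and intervals proves the first claim.

Now suppose that the phase has candidates. A key $x\notin H$ has $c_n(x)\le n/k$. By (3) and Lemma 3(1), $p_x\le2/k$.

Let $H^*$ be the $k$ likeliest keys, and match each $x\in H^*\setminus H$ to a distinct $y\in H\setminus H^*$. Since $c_n(y)\ge T/2$ and $p_x\ge p_y$, Lemma 3(1) applies to both keys. It gives

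$$(1-\eta)np_x\le c_n(x)\le c_n(y)\le(1+\eta)np_y .$$

So $p_x\le(1+3\eta)p_y$. Summing over the pairs and adding the keys outside $H\cup H^*$ proves the last claim. ∎

**I/O complexity.** We now bound the cost on an arbitrary distribution.

**Theorem 1.** *Assume (1) and $T\ge w^{14}$. On $N$ independent samples from any distribution $p$, the expected total number of I/Os of the watch-list algorithm is at most*

$$\mu(m/w^7)\Big(F+O\big(Z/w^5\big)\Big)+O\!\left(\frac NB\log\frac NM+\frac{Zw^{21}}B\right).$$

*Proof.* On every stream, the expected cost is $O(N\log N)$. By Lemmas 3 and 4, atypical streams and alarms contribute $o(1)$ I/Os.

Consider a medium or large round that starts after a typical prefix of length $u$. Its steps satisfy $u\le t\le u+u/T$. By Lemma 3(2), they all have $a_t=\Omega(M/w^2)=\Omega(m/w^3)$, so they are all busy. In a large round they even have $a_t=\Omega(mw^6)$, so $2^{-m/a_t}\ge1-\eta$.

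We count maintenance and lookups separately.

*Maintenance.* Starting a phase costs $O(\frac nB\log\frac NM)$ I/Os, and the values of $n$ grow geometrically. Merging and checking a level-$i$ histogram costs $O(\ell_i/B)$, and there are $O(\log\frac NM)$ levels. There are $O(\rho)$ candidates, so starting a round costs $O(\frac\rho B\log\frac NM)$, including one table. These costs sum to $O(\frac NB\log\frac NM)$.

Starting a batch in a medium round costs $O(mw^9/B)$. This is $O(w^{21}/B)$ for each of its $\ell$ steps, which are all busy. A final incomplete batch costs $O(N/B)$ by (1).

*Lookups.* Fix a busy step $t$. Condition on a typical prefix of length $t$ that has raised no alarm and places step $t$ in a medium or large round. The next item is an independent sample from $p$, and $p(W)=O(\eta\,\mu(k))$ by Lemma 3(2).

In a large round, the expected number of reads and writes is

$$p(\mathcal U\setminus H)+p(W)\le(1+O(\eta))\,\mu(k)\le\big(2^{-m/a_t}+O(\eta)\big)\mu(k).$$

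In a medium round, the filter holds $A\le(1+3\eta)a_t$ keys, by Lemma 3(3). Also $w^{15}\le\eta a_t$. By Lemma 1 and (2), its false-positive probability is at most $2^{-m/a_t}+O(\eta)$, and its random choices are independent of the stream. Let $R$ be the set of keys outside $H$ that have already occurred in the batch. The probability of a lookup is at most

$$\big(2^{-m/a_t}+O(\eta)\big)\,p(\mathcal U\setminus H)+p(W)+p(R).$$

To average the last term, condition only on the prefix before the phase. That prefix is typical, and the phase has candidates. By Lemma 4,

$$\mathbb E\,p(R)\le\sum_{x\notin H}\ell p_x^2\le\frac{2\ell}k\,p(\mathcal U\setminus H)=O(\eta\,\mu(k)).$$

So step $t$ contributes at most $\big(2^{-m/a_t}+O(\eta)\big)\mu(k)$ in expectation. Summing over the busy steps finishes the proof. ∎

**Summary.** The quotas certify, by sequential scans, that only hot or watched keys can have an event. When the watch list fits in RAM, no item needs a lookup, not even an event. Otherwise the main cost comes from the false positives of the filter.

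## 4 A Matching Lower Bound

In this section, we show that the RAM of any correct algorithm must act as a filter for the critical keys.

The algorithm may encode its RAM and disk blocks in any way. It has free access to $p$, to the current time and to a random string. The stream is $\pi(x_1),\dots,\pi(x_N)$, where the $x_i$ are independent samples from $p$ and $\pi$ is a uniformly random permutation of $\mathcal U$. We charge only for reads.

**Theorem 2.** *Assume (1) and $T\ge2$. For every $p$, every always-correct algorithm makes at least*

$$\mu(mw^{10})\Big(F-O\big(Z/w^5\big)\Big)$$

*reads in expectation. More precisely, it reads in each busy step $t$ with probability at least $\mu(mw^{10})\big(2^{-m/a_t}-O(\eta)\big)$.*

*Proof.* Let $K=mw^{10}=m/\eta^2$. We may assume $\mu(K)>0$. Let $p^*$ be the $K$th largest probability, and flatten $p$ to the distribution

$$v_x=\frac{\min\{p_x,p^*\}}{\sum_y\min\{p_y,p^*\}} .$$

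The denominator equals $Kp^*+\mu(K)$. Therefore $v_x\le1/K$ and $p_x\ge\mu(K)v_x$ for all $x$.

Fix a busy step $t$ and the algorithm's random string. For each of the $2^m$ states $\sigma$ that RAM may have at the start of the step, define two sets of keys:

- $Q_\sigma$ contains the keys whose arrival causes a read during the step.
- $Y_\sigma$ contains the keys whose arrival causes them to be reported without a read.

These sets depend neither on the disk nor on $\pi$. Let $\varepsilon_\sigma=|Q_\sigma\cup Y_\sigma|/|\mathcal U|$ and $X_\sigma=\pi^{-1}(Q_\sigma\cup Y_\sigma)$.

Let $C$ be the set of keys that occur exactly $T-1$ times in $x_1,\dots,x_t$. By (P1) and (P2), $|C|\ge(1-\eta)a_t$ except with probability $N^{-3}$. Condition on $x_1,\dots,x_t$ with this property. The permutation $\pi$ is still uniform. For each fixed $\sigma$, consider three bad events.

1. $C\subseteq X_\sigma$ and $\varepsilon_\sigma<2^{-(m+w)/|C|}$. The inclusion has probability at most $\varepsilon_\sigma^{|C|}$, so this event has probability at most $2^{-m-w}$.
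2. $\pi^{-1}(Y_\sigma)\subseteq C$ and $|Y_\sigma|>m+w$. Since $|C|\le|\mathcal U|/2$, this has probability at most $2^{-m-w}$.
3. $v(X_\sigma)<\varepsilon_\sigma-\eta$. By (P3), this has probability at most $e^{-2m}\le2^{-m-w}$.

Except with probability $3\cdot2^{-w}$, no bad event occurs for any $\sigma$.

In that case, let $\sigma$ be the actual state. The algorithm has no false negatives, so $C\subseteq X_\sigma$. It has no false positives, so $\pi^{-1}(Y_\sigma)\subseteq C$. Using (2), we get

$$v\big(\pi^{-1}(Q_\sigma)\big)\ \ge\ 2^{-(m+w)/|C|}-\eta-\frac{m+w}K\ \ge\ 2^{-m/a_t}-O(\eta).$$

The next item causes a read with probability $p(\pi^{-1}(Q_\sigma))$, which is at least $\mu(K)$ times this quantity. The exceptional probabilities are absorbed by the $O(\eta)$ term. ∎

Dividing Theorems 1 and 2 by $N$, and using $Z\le N$ and (1), gives Result 1.

**Corollary 1.** *Assume (1), $T\ge w^{14}$ and $\mu(mw^{10})=1-o(1)$. The optimal cost of $p$ is $\frac1N\sum_{t<N}2^{-m/a_t}\pm o(1)$, and the watch-list algorithm attains it.*

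**Allowing errors.** The bound is robust, because a missed critical key soon causes a mistake.

**Theorem 3.** *Assume (1) and $T\ge w^{14}$. Suppose that an algorithm handles the entire random stream correctly with probability at least $1-\delta$. Then its expected number of reads is at least*

$$\mu(mw^{10})\Big((1-\delta)F-O\big(Z/w^5\big)\Big)-O(N/B).$$

*Proof.* Keep the notation above, with $\sigma$ the actual state at step $t$. Let $\mathcal G_t$ be the event that no mistake occurs before step $t$, so $\Pr[\mathcal G_t]\ge1-\delta$. Given $\pi$, the random string and the past, step $t$ makes a mistake with probability at least

$$e_t=p(C\setminus X_\sigma)+p(\pi^{-1}(Y_\sigma)\setminus C).$$

There is at most one first mistake, so $\sum_t\mathbb E[\mathbf 1_{\mathcal G_t}e_t]\le1$.

Let $g=\lfloor m/w^{10}\rfloor$. After a typical prefix, every critical key has probability at least $1/N$, so $|C\setminus X_\sigma|>g$ implies $e_t\ge g/N$. The expected number of steps at which $\mathcal G_t$ holds, the prefix is typical and $|C\setminus X_\sigma|>g$ is therefore at most $N/g$. We discard these steps.

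Drop bad event 2, and replace bad event 1 by

$$|C\setminus X_\sigma|\le g\quad\text{and}\quad\varepsilon_\sigma<2^{-(m+(g+1)w)/(|C|-g)} .$$

There are at most $2^{gw}$ ways to choose $g$ exceptional keys, so this still has probability at most $2^{-m-w}$ for each fixed $\sigma$.

For busy $t$, we have $g\le\eta a_t$ and $(g+1)w\le\eta m$. So on $\mathcal G_t$, apart from discarded steps and events of probability $O(\eta)$, we have $v(X_\sigma)\ge2^{-m/a_t}-O(\eta)$. The probability of a read is at least

$$p(X_\sigma\setminus C)-e_t\ \ge\ \mu(K)\big(v(X_\sigma)-v(C)\big)-e_t .$$

A binomial variable with success probability at most $\frac12$ equals $T-1$ with probability $O(1/\sqrt T)$. At most one key has $p_x>\frac12$. Hence $\mathbb E\,v(C)=O(1/\sqrt T+1/K)=O(\eta)$.

Summing over busy steps gives $\mu(K)\big((1-\delta)F-O(\eta Z)\big)-N/g-1$. By (1), $N/g+1=O(N/B)$. ∎

## 5 The Hardest Distribution

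In this section, we maximize the cost over all distributions. Two constraints limit how hard a distribution can be. The estimate $a_t$ never exceeds about $N/T^{3/2}$, and its average over the stream never exceeds about $N/T^2$.

**Lemma 5.** *For every $p$ and every $T\ge4$,*

$$\max_{t<N}a_t=O(N/T^{3/2}),\qquad\sum_{t<N}a_t=O(N^2/T^2).$$

*Proof.* We have $\psi_{T-1}(z)=z\,\psi_{T-2}(z)/(T-1)=O(z/T^{3/2})$. Setting $z=tp_x$ and summing over $x$ gives the first bound.

The function $\psi_{T-3}$ is unimodal, is at most 1 and has integral 1. So for $p_x>0$, we have $\sum_t\psi_{T-3}(tp_x)\le1/p_x+1\le2/p_x$. Hence

$$\sum_{t<N}\psi_{T-1}(tp_x)\le\frac{(Np_x)^2}{(T-1)(T-2)}\sum_t\psi_{T-3}(tp_x)\le\frac{2N^2p_x}{(T-1)(T-2)} .$$

Summing over $x$ gives the second bound. ∎

**Theorem 4.** *Assume (1) and $T\ge2$, and let $\gamma=\min\{1,N/(mT^2)\}$.*

1. *One algorithm has expected cost $O(\gamma+\frac1B\log\frac NM)$ per item on every distribution.*
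2. *If $T\ge w^3(N/m)^{2/3}$, its cost is $O(\frac1B\log\frac NM)$.*
3. *If $T\le(N/m)^{2/3}$, some distribution has optimal cost $\Omega(\gamma)$.*

*Proof.* If $\gamma=1$, use a hash table. Otherwise $T>\sqrt{N/m}\ge w^{14}$, and Theorem 1 applies. Since $2^{-y}\le1/y$, Lemma 5 gives

$$F\le\sum_t\frac{a_t}m=O(\gamma N),\qquad Z\le w^4\sum_t\frac{a_t}m=O(w^4\gamma N).$$

As $B\ge w^{40}$, this proves part 1. In part 2, Lemma 5 gives $a_t=O(m/w^{4.5})$ for all $t$, so $F=Z=0$.

For part 3, note that $\gamma\ge T^{-1/2}$. Take $\nu=\lfloor N/(8T)\rfloor$ keys with probabilities

$$p_i=\frac{2T}N\Big(1+\frac{\gamma i}\nu\Big),\qquad1\le i\le\nu .$$

Their total is at most $\frac12$. Spread the remaining probability evenly over $N$ further keys, so that $\mu(mw^{10})\ge\frac14$.

Consider the $\Omega(\gamma N)$ steps $t$ for which $z_0=2Tt/N$ satisfies

$$\frac{T-1}{1+\gamma/2}\le z_0\le T-1 .$$

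The numbers $z_0,tp_1,\dots,tp_\nu$ are evenly spaced, with gaps at most $\gamma T/\nu$. The first is at most $T-1$. The last is at least $(T-1)(1+\gamma/3)\ge T-1+\sqrt T/6$. So the interval $[T-1,\,T-1+\sqrt T/6]$ contains

$$\Omega\Big(\frac\nu{\gamma\sqrt T}\Big)=\Omega(m\sqrt T)$$

of the numbers $tp_i$. On this interval $\psi_{T-1}=\Omega(1/\sqrt T)$, because $\psi_j(j+h)\ge\psi_j(j)\,e^{-h^2/(2j)}$ for $h\ge0$.

Thus $a_t=\Omega(m)$ at each of these steps. By Theorem 2, each of them causes a read with constant probability. ∎

**Summary.** The hard distribution spreads the events just enough to keep about $m$ keys critical for as long as possible. It cannot concentrate them into less than about a $1/\sqrt T$ fraction of the stream, because the counts themselves fluctuate by $\sqrt T$. This is why the term $N/(mT^2)$ vanishes shortly after $T=(N/m)^{2/3}$, where its value is still $(m/N)^{1/3}$.

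## 6 Power-Law Distributions

In this section, we evaluate our formula on the count distribution of [2]. There, a fraction $c^{-(\theta-1)}$ of the keys have count above $c$, for $c\ge1$.

Fix $\theta>2$, and let $\beta=1/(\theta-1)$ and $\nu=\lceil(1-\beta)N\rceil$. The **power law with exponent $\theta$** is the distribution with $p_i\propto i^{-\beta}$ for $1\le i\le\nu$. Since $\sum_{i\le\nu}i^{-\beta}\sim\nu^{1-\beta}/(1-\beta)$, we have

$$Np_i=\kappa\,(\nu/i)^\beta,\qquad\kappa=1+o(1),$$

where $\kappa$ does not depend on $i$. So the expected counts follow the law of [2].

**Theorem 5.** *Assume (1) and $N/m\ge w^{15\theta}$, and let $T=y\,(N/m)^{1/\theta}\ge2$. The optimal cost of the power law with constant exponent $\theta>2$*

1. *is at least $1-o(1)$ if $y\to0$;*
2. *tends to $\int_0^12^{-y_0^\theta/((\theta-2)\xi^{\theta-1})}\,d\xi$ if $y\to y_0\in(0,\infty)$;*
3. *is $O(\frac1B\log\frac NM)$ if $y\ge w^2$.*

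*The watch-list algorithm attains the bounds in parts 2 and 3.*

*Proof.* The $mw^{10}$ likeliest keys have total probability $O((mw^{10}/N)^{1-\beta})=o(1)$.

For $t\ge1$, let $\xi_t=\kappa t/N\le2$. As a function of $i$, the term $\psi_{T-1}(\xi_t(\nu/i)^\beta)$ is unimodal and at most 1. So its sum differs from its integral over $(0,\nu]$ by $O(1)$. Substituting $z=\xi_t(\nu/i)^\beta$ gives

$$a_t=(\theta-1)\,\nu\,\xi_t^{\theta-1}\int_{\xi_t}^\infty\psi_{T-1}(z)\,z^{-\theta}\,dz\ \pm\ O(1).$$

For $T\ge\theta+1$, the integral over $[0,\infty)$ is $\Gamma(T-\theta)/\Gamma(T)$, and the part over $[0,2]$ is at most $2^T/(T-1)!$. So the displayed integral is $(1+o(1))T^{-\theta}$ as $T\to\infty$, uniformly in $t$. For bounded $T$, it is bounded below by a positive constant. Also $(\theta-1)\nu\sim(\theta-2)N$ and $N/T^\theta=m/y^\theta$. Hence, when $T\to\infty$,

$$a_t=(1+o(1))\,(\theta-2)\Big(\frac tN\Big)^{\theta-1}\frac m{y^\theta}\ \pm\ O(1).\tag{5}$$

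For every $T\ge2$, the lower bound in (5) holds up to a constant factor.

If $y\to0$, then $a_t/m\to\infty$ on all but $o(N)$ steps, and Theorem 2 gives part 1.

In the other two cases, $T\ge yw^{15}\ge w^{14}$. For part 2, substitute (5) into Corollary 1 and apply bounded convergence. For part 3, (5) gives $a_t=O(m/w^{2\theta}+1)<m/w^4$. No step is busy, and Theorem 1 gives the bound. ∎

**Summary.** Under a power law, about $N/T^{\theta-1}$ keys reach the threshold, and the condition in [2] says that all of them fit in RAM. Only about $N/T^\theta$ keys are critical at any one time. On a random stream it is this smaller number that matters.

## 7 Conclusion

On a random stream, and within the parameter ranges above, the cost of online event detection is set by the number of keys that are one occurrence short of the threshold. An algorithm can pay essentially the false-positive rate of an optimal filter for those keys and still be correct on every stream.

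Our bounds are asymptotic, and the powers of $\log N$ in them are large. Theorem 1 does not cover constant thresholds, although Theorem 2 does. We have also not shown that the logarithm in the additive term $O(\frac1B\log\frac NM)$ is necessary. Finally, it would be useful to know how quickly the distribution may drift before the formula fails.

## References

[1] A. Aggarwal and J. S. Vitter. The input/output complexity of sorting and related problems. *Commun. ACM*, 1988.

[2] M. A. Bender, J. W. Berry, M. Farach-Colton, R. Johnson, T. M. Kroeger, P. Pandey, C. A. Phillips, and S. Singh. The online event-detection problem. arXiv:1812.09824, 2018.

[3] J. L. Bentley. Decomposable searching problems. *Inf. Process. Lett.*, 1979.

[4] I. O. Bercea, J. B. T. Houen, and R. Pagh. Daisy Bloom filters. arXiv:2205.14894, 2022.

[5] B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. *Commun. ACM*, 1970.

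[6] L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman. Exact and approximate membership testers. *STOC*, 1978.

[7] G. Cormode, S. Muthukrishnan, and K. Yi. Algorithms for distributed functional monitoring. *SODA*, 2008.

[8] M. Dietzfelbinger and R. Pagh. Succinct data structures for retrieval and approximate membership. *ICALP*, 2008.

[9] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Struct. Algorithms*, 1998.

[10] J. Iacono and M. Pătraşcu. Using hashing to solve the dictionary problem (in external memory). *SODA*, 2012.

[11] M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

[12] P. Pandey, S. Singh, M. A. Bender, J. W. Berry, M. Farach-Colton, R. Johnson, T. M. Kroeger, and C. A. Phillips. Timely reporting of heavy hitters using external memory. *SIGMOD*, 2020.

[13] E. Porat. An optimal Bloom filter replacement based on matrix solving. *CSR*, 2009.

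[14] S. Singh, P. Pandey, M. A. Bender, J. W. Berry, M. Farach-Colton, R. Johnson, T. M. Kroeger, and C. A. Phillips. Timely reporting of heavy hitters using external memory. *ACM Trans. Database Syst.*, 2021.

[15] G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. *STOC*, 2016.

[16] E. Verbin and Q. Zhang. The limits of buffering: a tight lower bound for dynamic membership in the external memory model. *STOC*, 2010.

[17] Z. Wei, K. Yi, and Q. Zhang. Dynamic external hashing: the limit of buffering. *SPAA*, 2009.

[18] H. Wu, J. Gan, and R. Zhang. Learning based distributed tracking. arXiv:2006.12943, 2020.
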